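# Softmax as Bid Noise: A Short Proof of the Equilibrium Guarantee for Smooth Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods can learn bidding strategies once an auction's allocation is replaced by a softmax with temperature $\lambda$. Kohring, Pieroth, and Bichler justified this by showing that an $\varepsilon$-equilibrium of the smoothed game is an $(\varepsilon+\mathcal O(\lambda))$-equilibrium of the auction. We give a short proof of their theorem by coupling the two games. The softmax is the probability of winning after noise of size $\lambda$ is added to the bids. This noise changes a bidder's outcome only if some competing bid lies in an interval of expected length $\mathcal O(\lambda)$, so a union bound finishes the argument. The proof is self-contained, needs fewer assumptions, and gives a constant that is optimal up to a factor of eight for every number of bidders.

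## 1. Introduction

Predicting how an auction performs requires knowing its equilibria, which are seldom available in closed form. Learning them from sampled gradients is difficult because a bidder's utility jumps where a losing bid becomes a winning one.

The *smooth market* (SM) of Kohring et al. (2023) removes the jump by sharing the item and its price according to a softmax of the bids. Their main guarantee, Theorem 4.6, states that approximate equilibria of the SM remain approximate equilibria of the auction, at an additional loss linear in the temperature. The work lies in their Proposition 4.5, which compares expected utilities in the two games. Its proof factors the joint prior, changes variables in $n-1$ dimensions, and applies Hölder's inequality repeatedly. It then estimates separate softmax integrals over the winning and losing regions.

We avoid these steps by treating the smoothing as a random perturbation. The following example shows the idea.

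**Example 1.1.** A bidder faces one opponent whose bid is uniform on $[0,1]$. Shifting her bid by $\delta$ changes the winner only if the opposing bid lies between the old and the new bid. This has probability at most $|\delta|$. Her softmax share equals her probability of winning after a random shift with $\mathbb E|\delta|=2\ln(2)\lambda$. Hence, her expected allocation error is at most $2\ln(2)\lambda$.

Our contribution is the observation that this argument, applied to one opponent at a time, proves the entire theorem. It covers any number of bidders, correlated valuations, arbitrary bounded prices, and arbitrary deviations.

## 2. Related Work

The model and the theorem are due to Kohring et al. (2023), and theirs is the only earlier proof we know of. The final step from a utility bound to an equilibrium bound is standard, and we take it as they do.

Similar estimates have been obtained for other objectives. Hertrich et al. (2023, Lemma 19) bound the revenue error of a softmax menu by $\mathcal O(\lambda\log(1/\lambda))$ for bounded densities. Rastegar (2026) compares soft and hard routing in mixtures of experts. That work combines an exponential tail bound for the softmax with an estimate of the distribution of the gap between the two largest scores. Our argument needs neither ingredient, and near-ties between two opponents play no role in it.

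The tools we use are known. The representation of the softmax by noise is the Gumbel-max identity of discrete choice theory (McFadden, 1974). Berthet et al. (2020) use such perturbations to differentiate through optimizers. Random bid perturbations have been used to make auction outcomes continuous (Borgs et al., 2007; Afiouni & Kroer, 2026). For reserve prices, Croissant et al. (2020) bound the bias of a convolution by the first absolute moment of its kernel, much as in Example 1.1. The fact that short intervals rarely contain a bid also underlies the dispersion arguments of Pieroth & Sandholm (2024).

## 3. Preliminaries

We work in the single-item model of Kohring et al. (2023). All functions are assumed to be measurable.

### 3.1. The Auction Game

There are $n\ge2$ bidders. A valuation profile $v$ is drawn from a common prior, which may be correlated. Bidder $i$ observes $v_i\in\mathcal V_i\subseteq\mathbb R$ and bids $b_i=\beta_i(v_i)\in\mathcal A_i\subseteq\mathbb R$. The strategy $\beta_i$ belongs to a given set $\Sigma_i$, which may consist of all strategies.

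The allocation $x(b)\in\{0,1\}^n$ selects at most one winner. We have $x_i(b)=1$ if $b_i>\max_{j\ne i}b_j$, and $x_i(b)=0$ if $b_i<\max_{j\ne i}b_j$. Ties are handled arbitrarily. Bidder $i$ pays $p_i(b)$, and losers pay nothing. The winner's price therefore equals $p^{\rm SM}(b):=\sum_jp_j(b)$, and the ex post utility is

$$
u_i(v_i,b)=\bigl(v_i-p^{\rm SM}(b)\bigr)\,x_i(b). \tag{1}
$$

### 3.2. Approximate Equilibria

The interim and ex ante utilities are

$$
\overline u_i(v_i,b_i,\beta_{-i})=\mathbb E_{v_{-i}|v_i}\bigl[u_i(v_i,b_i,\beta_{-i}(v_{-i}))\bigr],
\qquad
\tilde u_i(\beta)=\mathbb E_{v_i}\bigl[\overline u_i(v_i,\beta_i(v_i),\beta_{-i})\bigr].
$$

A profile $\beta^*$ is an *ex ante $\varepsilon$-Bayes Nash equilibrium* ($\varepsilon$-BNE) if

$$
\tilde u_i(\beta_i,\beta^*_{-i})\le\tilde u_i(\beta^*)+\varepsilon\qquad\text{for all } i \text{ and all } \beta_i\in\Sigma_i .
$$

It is an *interim $\varepsilon$-BNE* if $\overline u_i(v_i,b_i,\beta^*_{-i})\le\overline u_i(v_i,\beta_i^*(v_i),\beta^*_{-i})+\varepsilon$ for all $i$, $v_i$, and $b_i$.

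## 4. Smoothing as Bid Perturbation

This section states the results. Complete proofs are in Appendices A–C.

### 4.1. Soft Allocations and Noisy Bids

For $\lambda>0$, the smoothed game is given by

$$
x_i^{\rm SM(\lambda)}(b)=\frac{e^{b_i/\lambda}}{\sum_je^{b_j/\lambda}},
\qquad
u_i^{\rm SM(\lambda)}(v_i,b)=\bigl(v_i-p^{\rm SM}(b)\bigr)\,x_i^{\rm SM(\lambda)}(b). \tag{2}
$$

Its expected utilities and equilibria are defined as in Section 3.2.

Let $T_1,\dots,T_n$ be standard exponential variables, independent of each other and of the valuations, and set $Z_j=-\ln T_j$. Let

$$
X_i(b)=\mathbf 1\{\,b_i+\lambda Z_i>b_j+\lambda Z_j\ \text{ for all } j\ne i\,\}
$$

indicate that bidder $i$ has the highest noisy bid.

**Lemma 4.1 (Gumbel-max identity).** *For every bid profile $b$, we have $x_i^{\rm SM(\lambda)}(b)=\mathbb E_Z[X_i(b)]$. Moreover, $\mathbb E|Z_i-Z_j|=2\ln2$ for $j\neq i$.*

The noise affects only who wins. Prices in (2) are computed from the original bids, which is why no continuity of the payment rule is needed.

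### 4.2. Approximation Guarantee

**Assumption 4.2.** The auction and the profile $\beta$ admit finite constants $M$, $D$, and $L$ such that:

1. $|v_i-p^{\rm SM}(b)|\le M$ for all $i$, $v_i$, and $b$.
2. For all $j\ne i$ and all $v_i$, the distribution of $v_j$ given $v_i$ has a density bounded by $D$.
3. $|v_j-v_j'|\le L\,|\beta_j(v_j)-\beta_j(v_j')|$ for all $j$, $v_j$, and $v_j'$.

These conditions follow from Assumptions 4.1 and 4.4 of Kohring et al. (2023). Compact valuation spaces and bounded payments give $M$. Their uniform bound on the marginal conditional densities gives $D$, and the Lipschitz continuity of the inverse strategies gives $L$. We do not use their requirement that the strategies themselves be increasing and Lipschitz continuous. Define

$$
K=2\ln(2)\,(n-1)\,MDL .
$$

**Proposition 4.3.** *Under Assumption 4.2, for all $\lambda>0$, all bidders $i$, all $v_i\in\mathcal V_i$, and all $b_i\in\mathcal A_i$,*

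$$
\bigl|\overline u_i(v_i,b_i,\beta_{-i})-\overline u_i^{\rm SM(\lambda)}(v_i,b_i,\beta_{-i})\bigr|\le K\lambda .
$$

*The same bound holds for the ex ante utilities of any strategy of bidder $i$ against $\beta_{-i}$.*

*Proof Sketch.* The noise can reverse the order of bidders $i$ and $j$ only if $b_j$ lies in an interval of length $\lambda|Z_i-Z_j|$. Add up the probabilities of these $n-1$ events. Appendix B gives the full argument.

The bound does not depend on bidder $i$'s own behavior, so it applies to every deviation. This yields Theorem 4.6 of Kohring et al. (2023) with an explicit constant, along with its interim counterpart.

**Theorem 4.4.** *Let the auction and $\beta^*$ satisfy Assumption 4.2. If $\beta^*$ is an ex ante $\varepsilon$-BNE of the smoothed game with temperature $\lambda$, then it is an ex ante $(\varepsilon+2K\lambda)$-BNE of the original auction. The same holds for interim equilibria.*

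As in the original theorem, the constant depends on $\beta^*$ through $L$.

### 4.3. Size of the Constant

Consider a first-price auction with two bidders, independent uniform valuations on $[0,1]$, bids in $[0,1]$, and a linear opposing strategy of slope $s>0$. Here, our utility bound is $2\ln(2)\lambda/s$. This improves on the bound $(1+\ln2)\lambda/s$ in Equation 20 of Kohring et al. (2023).

In general, little room for improvement remains. For every $n$, Appendix D gives a profile whose equilibrium loss in the auction exceeds its loss in the smoothed game by $K\lambda/4+o(\lambda)$.

## 5. Conclusion and Future Work

Why does smoothing cost only $\mathcal O(\lambda)$? It amounts to moving the bids by a distance of order $\lambda$, and a competing bid is rarely that close. The distribution of the noise enters only through Lemma 4.1. The same proof therefore covers smoothing by any integrable noise that is independent of the valuations, with $\max_{i\neq j}\mathbb E|Z_i-Z_j|$ in place of $2\ln 2$. Which noise best balances this bias against the variance of the gradient is a question for future work.

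## A. Proof of Lemma 4.1

We include the classical argument.

*Proof.* We have $X_i(b)=1$ exactly when $T_j>T_i\,e^{(b_j-b_i)/\lambda}$ for all $j\ne i$. Given $T_i$, this has probability $e^{-ST_i}$, where $S=\sum_{j\ne i}e^{(b_j-b_i)/\lambda}$. Hence,

$$
\mathbb E_Z[X_i(b)]=\mathbb E\bigl[e^{-ST_i}\bigr]=\frac1{1+S}=x_i^{\rm SM(\lambda)}(b).
$$

Likewise, $\Pr(Z_i-Z_j>t)=\Pr(T_j>e^tT_i)=1/(1+e^t)$. By symmetry, $\mathbb E|Z_i-Z_j|=2\int_0^\infty\frac{\mathrm dt}{1+e^t}=2\ln2$. ∎

## B. Proof of Proposition 4.3

*Proof.* Fix $i$, $v_i$, and $b_i$, and write $b_j=\beta_j(v_j)$ for $j\ne i$. Probabilities and expectations are over $v_{-i}$ and $Z$, conditional on $v_i$. By (1), (2), and Lemma 4.1,

$$
\bigl|\overline u_i-\overline u_i^{\rm SM(\lambda)}\bigr|
=\Bigl|\mathbb E\bigl[(v_i-p^{\rm SM}(b))\,(x_i(b)-X_i(b))\bigr]\Bigr|
\le M\,\Pr\bigl(x_i(b)\ne X_i(b)\bigr). \tag{3}
$$

Let $I_j$ be the closed interval with endpoints $b_i$ and $b_i+\lambda(Z_i-Z_j)$. If $b_j\notin I_j$, then the bids of $i$ and $j$ are in the same strict order with and without noise. If this holds for every $j\ne i$, then $x_i(b)=X_i(b)$. Therefore,

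$$
\Pr\bigl(x_i(b)\ne X_i(b)\bigr)\le\sum_{j\ne i}\Pr(b_j\in I_j). \tag{4}
$$

Conditioning on $Z$ fixes $I_j$ and leaves the distribution of $v_j$ unchanged. By Condition 3, the valuations $v_j$ with $\beta_j(v_j)\in I_j$ form a set of diameter at most $L|I_j|$. By Condition 2, this set has probability at most $DL|I_j|$. Averaging over $Z$ gives

$$
\Pr(b_j\in I_j)\le DL\,\lambda\,\mathbb E|Z_i-Z_j|=2\ln(2)\,DL\,\lambda. \tag{5}
$$

Together, (3)–(5) prove the interim bound. For the ex ante bound, let $b_i$ be the bid of the given strategy at $v_i$ and average over $v_i$. ∎

The following remarks are not needed for Theorem 4.4.

**Remark B.1.** In (4), opponent $j$ can account for a loss turning into a win only if $Z_i\ge Z_j$, and for the reverse only if $Z_i\le Z_j$. Each case contributes half of the bound in (5). Thus, $2M$ can be replaced by $M_{\rm lose}+M_{\rm win}$, the suprema of $|v_i-p^{\rm SM}|$ over the opposing bids against which $b_i$ loses and wins. For two bidders, this gives the constant $DL\ln(2)(M_{\rm lose}+M_{\rm win})$. The corresponding constant of Kohring et al. (2023, Appendix C) is $DL(\ln(2)M_{\rm lose}+M_{\rm win})$.

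**Remark B.2.** Inequalities (3) and (4) use only Condition 1. As $\lambda\to0$, the interval $I_j$ shrinks to $\{b_i\}$. The utility error therefore vanishes whenever ties with bidder $i$ have probability zero.

For a rate, suppose that every closed interval of length $\lambda$ contains each opposing bid with conditional probability at most $Q(\lambda)$. Since $I_j$ is covered by at most $1+|Z_i-Z_j|$ such intervals, the error is at most $(1+2\ln2)(n-1)M\,Q(\lambda)$. If Condition 2 holds and each $\beta_j^{-1}$ is absolutely continuous with a square-integrable derivative, Cauchy–Schwarz gives $Q(\lambda)=\mathcal O(\sqrt\lambda)$. This recovers the weaker rate that Kohring et al. note for that case.

## C. Proof of Theorem 4.4

*Proof.* For any bidder $i$ and any $\beta_i\in\Sigma_i$,

$$
\tilde u_i(\beta_i,\beta^*_{-i})
\le\tilde u_i^{\rm SM(\lambda)}(\beta_i,\beta^*_{-i})+K\lambda
\le\tilde u_i^{\rm SM(\lambda)}(\beta^*)+\varepsilon+K\lambda
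\le\tilde u_i(\beta^*)+\varepsilon+2K\lambda .
$$

The outer inequalities are Proposition 4.3, and the middle one is the equilibrium hypothesis. For interim equilibria, apply the same chain to $\overline u_i$ with the bids $b_i$ and $\beta_i^*(v_i)$. ∎

## D. A Special Case: A Matching Lower Bound

Let the valuations be independent and uniform on $[0,R]$, let $\mathcal A_i=[0,R]$, and let all payments be zero. Consider the truthful profile $\beta_j(v_j)=v_j$. Then $M=R$, $D=1/R$, and $L=1$, so $K=2\ln(2)(n-1)$. Always bidding $R$ is a best response in both games.

In the original auction, the bid $R$ wins almost surely. With noise and given $Z$, the opponents overtake it independently, each with probability $\min\{1,\lambda(Z_j-Z_i)^+/R\}$. The conditional probability of losing, divided by $\lambda$, is thus bounded by $\sum_{j\ne i}(Z_j-Z_i)^+/R$ and converges to this sum as $\lambda\to0$. By dominated convergence, the bid $R$ loses with probability

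$$
\frac{(n-1)\ln2}{R}\,\lambda+o(\lambda). \tag{6}
$$

Since $\mathbb E[v_i]=R/2$, smoothing lowers the ex ante utility of the best response by $K\lambda/4+o(\lambda)$.

By symmetry, the utility of truthful bidding in either game is $1/n$ times the winner's expected valuation. The noise lowers the winner's valuation by at most $\lambda(\max_jZ_j-\min_jZ_j)$. Almost surely, it leaves the winner unchanged for all sufficiently small $\lambda$. By dominated convergence, the truthful utility changes by only $o(\lambda)$.

Let $\varepsilon$ be the smallest value for which the truthful profile is an ex ante $\varepsilon$-BNE of the smoothed game. The corresponding value for the auction is then $\varepsilon+K\lambda/4+o(\lambda)$. Hence, the term $2K\lambda$ in Theorem 4.4 is optimal up to a factor of eight.

**Remark D.1.** This example also shows why our constant differs in form from the product over opponents in Appendix C of Kohring et al. (2023). By (6), the interim error at $v_i=b_i=R$ is $(n-1)\ln(2)\lambda+o(\lambda)$. Their explicit bound evaluates to at most $R^{2-n}(n-1+\ln2)\lambda$, which is too small when $n\ge3$ and $R$ is large. The discrepancy arises because their reduction to one-dimensional integrals omits the volume of the remaining coordinates. Their $\mathcal O(\lambda)$ statements are correct, as Proposition 4.3 and Theorem 4.4 show.
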